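# Sharp oracle inequalities and robust efficiency for semi-Markov regression with an arbitrary renewal law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model selection procedure of Barbu, Beltaief and Pergamenshchikov for a periodic signal in semi-Markov noise. For the unchanged procedure we prove a sharp non-asymptotic oracle inequality for every renewal law with finite mean, assuming only second moments of the jumps. Under slightly stronger moment conditions we find the exact polynomial order of the remainder. It is $n^{-1+o(1)}$ if and only if the renewal interval $\tau$ satisfies $|1-\mathbf Ee^{2\pi iq\tau}|\ge q^{-3-o(1)}$ along the integers. This condition gives robust efficiency under second moments. If the impulses have a third moment, a lower bound $e^{-o(q)}$ already gives efficiency. Counterexamples show that the exponent $3$ and the exponential scale cannot be improved.

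*MSC:* primary 62G08, secondary 62G05, 60K05.

*Keywords:* Model selection; Sharp oracle inequality; Robust risk; Asymptotic efficiency; Renewal process; Diophantine condition.

## 1. Introduction

Suppose that one observes the process
$$dy_t=S(t)\,dt+d\xi_t,\qquad \xi_t=\varrho_1L_t+\varrho_2z_t,\qquad 0\le t\le n. \tag{1.1}$$
Here $n\ge2$ is an integer, $S\in\mathbf L_2[0,1]$ is an unknown $1$-periodic signal, $L$ is a Lévy process, and $z$ is a sum of impulses arriving at the epochs of a renewal process. The law $Q$ of the noise is only known to lie in a family $\mathcal Q_n$. An estimator is judged by the risks
$$\mathcal R_Q(\widetilde S,S)=\mathbf E_{Q,S}\|\widetilde S-S\|^2,\qquad \mathcal R_n^*(\widetilde S,S)=\sup_{Q\in\mathcal Q_n}\mathcal R_Q(\widetilde S,S),$$
where $\|\cdot\|$ is the norm of $\mathbf L_2[0,1]$.

Barbu, Beltaief and Pergamenshchikov [1] applied the selection method of Konev and Pergamenshchikov [4] to this model. They proved a sharp oracle inequality and deduced that the procedure adaptively attains the constant of Pinsker [6]. They require a fourth moment of the impulses and an eighth moment of the Lévy measure. Their Conditions $\mathbf H_1$–$\mathbf H_4$ further require the renewal law to have an exponential moment and a Dini-regular density with integrable Fourier transform. The last requirement excludes even the exponential and uniform laws.

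The extension to discrete data in [2] keeps $\mathbf H_1$–$\mathbf H_4$, and [3] allows dependent impulse sizes. The general semimartingale results of [4, 5] assume fourth moments and a bound $\mathbf E(\int f\,d\xi)^2\le C\int f^2dt$, which in (1.1) forces a bounded renewal density. For Gaussian white noise, finer oracle inequalities are known [7]. To our knowledge, no earlier result on this procedure covers renewal laws without a density or gives a necessary condition.

Our goal is to find what the procedure needs from the noise. We obtain three results.

1. A sharp oracle inequality holds for every renewal law with finite mean, under second moments of the jumps (Theorem 4.1).
2. Under moment conditions weaker than those of [1], its remainder is optimal for each renewal law, up to a factor $n^{o(1)}$. Hence $\mathbf H_1$–$\mathbf H_4$ can be replaced by one necessary and sufficient condition (Theorem 4.2 and Corollary 4.3).
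3. Efficiency holds under that condition. If the impulses have a third moment, it holds under a much weaker one. Beyond these conditions even the convergence rate can be lost (Theorems 4.5 and 4.6).

The proofs use no renewal density. They count returns of the renewal epochs to short arcs of $\mathbb R/\mathbb Z$, using Gallagher's approach to the large sieve [8]. Fourth moments are avoided by centring quadratic forms at the realized quadratic variation. A similar cancellation is classical for sample autocorrelations [10]. Diophantine conditions on a characteristic function are familiar in renewal theory [11, 12] and for random walks on the circle [13]. We also use Lindeberg's replacement method for multilinear forms, as in [14].

Section 2 gives the conditions, Section 3 recalls the procedure, and Section 4 states the results. Sections 5–7 treat the renewal process, the noise and the selection rule. The main proofs are in Section 8. The classical inequalities that we use are listed in the Appendix.

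## 2. Main conditions

As in [1], let
$$L_t=\check\varrho\,w_t+\sqrt{1-\check\varrho^2}\,\check L_t,\qquad z_t=\sum_{k=1}^{N_t}Y_k,\qquad N_t=\#\{k\ge1:T_k\le t\}.$$
Here $0\le\check\varrho\le1$, $w$ is a Brownian motion, and $\check L$ is a purely discontinuous Lévy martingale with Lévy measure $\Pi$. The $Y_k$ are i.i.d. The epochs are $T_0=0$ and $T_k=\tau_1+\dots+\tau_k$, where the $\tau_k>0$ are i.i.d. with law $\eta$. The objects $w$, $\check L$, $(Y_k)$ and $(\tau_k)$ are independent, and their laws do not depend on $n$. The only standing assumptions are
$$\Pi(x^2)=1,\qquad \mathbf EY_1=0,\qquad \mathbf EY_1^2=1,\qquad \check\tau=\mathbf E\tau_1<\infty. \tag{2.1}$$
The family $\mathcal Q_n$ is that of [1]. It consists of the laws whose parameters $(\varrho_1,\varrho_2,\check\varrho)$ satisfy
$$\varsigma_*\le\varrho_1^2,\qquad \varrho_1^2+\varrho_2^2/\check\tau\le\varsigma^*,$$
where $0<\varsigma_*\le\varsigma^*$ are sequences of the form $n^{o(1)}$.

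For integers $q$ put $\psi(q)=1-\mathbf Ee^{2\pi iq\tau_1}$. Define two exponents in $[0,\infty]$:
$$\gamma=\limsup_{q\to\infty}\frac{\ln(1/|\psi(q)|)}{\ln q},\qquad \gamma_e=\limsup_{q\to\infty}\frac{\ln(1/|\psi(q)|)}{q}.$$
We consider the following conditions, the first of which implies the second.

$\mathbf A_1$) $\gamma\le3$.

$\mathbf A_2$) $\gamma_e=0$.

**Remark 2.1.** Let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$. Condition $\mathbf A_1$ holds whenever $\eta$ gives positive mass to the irrationals of irrationality exponent at most $5/2$. Indeed, for such a number $x$ we have $q^{3+\zeta}\langle qx\rangle^2\to\infty$ for all $\zeta>0$. Since $|\psi(q)|\ge8\mathbf E\langle q\tau_1\rangle^2$, Fatou's lemma gives the claim.

Thus $\mathbf A_1$ holds for every law with a nonzero absolutely continuous component. By Roth's theorem it also holds for every law with an atom at an irrational algebraic number. If $\tau_1\equiv\alpha$ is irrational, then $\gamma+1$ is the irrationality exponent of $\alpha$.

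We write $u_n\preceq v_n$ if $u_n=O(n^\zeta v_n)$ for every $\zeta>0$. Such bounds are uniform in $Q\in\mathcal Q_n$, in the weights, and over signals with $\|\dot S\|$ bounded by a fixed number. Positive constants $c,C$ may depend on the fixed laws unless they are called absolute.

## 3. Model selection

Except in Proposition 4.4, we use the trigonometric basis
$$\phi_1=1,\qquad\phi_{2q}(t)=\sqrt2\cos2\pi qt,\qquad\phi_{2q+1}(t)=\sqrt2\sin2\pi qt.$$
Let $\mathcal T_m=\operatorname{span}(\phi_1,\dots,\phi_m)$, and let $\theta_j$ be the Fourier coefficients of $S$. Put
$$\widehat\theta_j=\frac1n\int_0^n\phi_j\,dy=\theta_j+\frac{\xi_{j,n}}{\sqrt n},\qquad \xi_{j,n}=\frac1{\sqrt n}\int_0^n\phi_j\,d\xi .$$
Let $\Lambda$ be a set of $\iota$ nonincreasing sequences with values in $[0,1]$, all vanishing for $j>M$, where $1\le M\le n$. Write $|\lambda|$ and $|\lambda|_1$ for the $\ell_2$ and $\ell_1$ norms. Products of sequences are taken coordinatewise. Set
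$$\widehat S_\lambda=\sum_j\lambda_j\widehat\theta_j\phi_j,\qquad \widehat\sigma=\sum_{\sqrt n<j\le n}\widehat\theta_j^2,$$
$$J(\lambda)=\sum_j(\lambda_j^2-2\lambda_j)\widehat\theta_j^2+\frac{\widehat\sigma}{n}\big(2|\lambda|_1+\delta|\lambda|^2\big).$$
The procedure of [1] is $\widehat S_*=\widehat S_{\widehat\lambda}$, where $\widehat\lambda$ minimizes $J$ over $\Lambda$.

All results after Theorem 4.1 concern large $n$ and the weights used in [1]:
$$\lambda_j=\mathbf 1_{\{j<j_*\}}+\big(1-(j/\omega)^\beta\big)\mathbf 1_{\{j_*\le j\le\omega\}},\qquad \omega^{2\beta+1}=\frac{(\beta+1)(2\beta+1)}{\pi^{2\beta}\beta}\,l\,\upsilon_n. \tag{3.1}$$
Here $\upsilon_n=n/\varsigma^*$ and $j_*=1+[\ln\upsilon_n]$. The parameters range over $\beta\in\{1,\dots,k^*\}$ and $l\in\{\varepsilon,2\varepsilon,\dots,[\varepsilon^{-2}]\varepsilon\}$, where $k^*\to\infty$, $k^*=o(\ln n)$, $\varepsilon\to0$ and $\varepsilon=n^{o(1)}$.

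Let $M_\lambda$ be the size of the support of $\lambda$, and take $M=\max_\lambda M_\lambda$. Then
$$\iota=n^{o(1)},\qquad M=n^{1/3+o(1)},\qquad M_\lambda\le C|\lambda|^2. \tag{3.2}$$
The last bound holds because $\lambda_1=1$ and $\lambda_j\ge1/2$ for $j\le M_\lambda/2$.

## 4. Main results

The renewal law enters the remainder through the normalized number of returns
$$\mathbf a_n(m)=\frac mn\,\mathbf E\,\#\{0\le k\le N_n:\langle T_k\rangle\le1/m\},\quad m\ge1,\qquad A_n=\mathbf a_n(n^{1/3}).$$
With $[\xi]$ the quadratic variation of the noise, put
$$\bar\sigma=\frac{[\xi]_n}{n},\qquad \sigma=\mathbf E\bar\sigma=\varrho_1^2+\varrho_2^2\frac{\mathbf EN_n}{n},$$
$$\varkappa(m)=\varrho_1^2+8\varrho_2^2\mathbf a_n(m),\qquad t_n=\sum_{j>\sqrt n}\theta_j^2 .$$

**Theorem 4.1.** *Assume (2.1). For all $n\ge2$, $S\in\mathbf L_2[0,1]$, $0<s\le\sigma$, $0<\epsilon<1/6$ and $0\le\delta\le\epsilon$,*
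$$\mathcal R_Q(\widehat S_*,S)\le\frac{1+3\epsilon}{1-3\epsilon}\,\mathbf E\min_{\lambda\in\Lambda}\|\widehat S_\lambda-S\|^2+\frac{C\Psi}{n\epsilon},$$
*where $C$ is absolute and*
$$\Psi=\iota\,\varkappa(M)\frac\sigma s+M\Big(t_n+\frac{\sigma}{\sqrt n}+s\,\mathbf P(\bar\sigma<s)\Big).$$

Now take the weights (3.1). Let $\mathbf U_n(r)$ be the smallest $U\ge1$ such that
$$\mathcal R_n^*(\widehat S_*,S)\le\frac{1+3\delta}{1-3\delta}\min_{\lambda\in\Lambda}\mathcal R_n^*(\widehat S_\lambda,S)+\frac{U}{n\delta} \tag{4.1}$$
for all $0<\delta<1/6$ and all continuously differentiable $S$ with $\|\dot S\|\le r$. Theorem 4.4 of [1] says that $\mathbf U_n(r)\preceq1$ under the hypotheses recalled in the Introduction.

**Theorem 4.2.** *Under (2.1), $\mathbf U_n(r)\preceq A_n$ for every $r>0$. If in addition*
$$\mathbf E\tau_1^{6/5}<\infty,\qquad \mathbf E|Y_1|^{12/5}<\infty,\qquad \varsigma_*\le\varsigma^*/2, \tag{4.2}$$
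*then $\mathbf U_n(r)=A_n\,n^{o(1)}$.*

The last condition in (4.2) leaves room for impulses in $\mathcal Q_n$.

**Corollary 4.3.** *Under (2.1), Condition $\mathbf A_1$ implies $\mathbf U_n(r)\preceq1$. If (4.2) also holds, then $\mathbf U_n(r)\preceq1$ if and only if $\mathbf A_1$ holds.*

The oracle inequality of [1] also allows other bases in $\widehat S_\lambda$, with $\widehat\sigma$ still computed in the trigonometric basis. A general basis is defined only almost everywhere, so some absolute continuity is natural there. The next statement contains Theorem 4.4 of [1], because $\mathbf H_1$–$\mathbf H_4$ give a bounded renewal density.

**Proposition 4.4.** *Suppose that $\sum_{k\ge1}\mathbf P(T_k\in\cdot)$ has a bounded density and that $\Pi(|x|^3)+\mathbf E|Y_1|^3<\infty$. Then $\mathbf U_n(r)\preceq1$ for every orthonormal basis with $\sup_{j\le n,\,t}|\phi_j(t)|\preceq1$.*

For an integer $k\ge1$, let $W_r^k$ be the set of periodic $C^k$ functions with $\sum_{j=0}^k\|S^{(j)}\|^2\le r$. The Pinsker constant is
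$$\mathbf r_k^*=\big((2k+1)r\big)^{1/(2k+1)}\Big(\frac{k}{(k+1)\pi}\Big)^{2k/(2k+1)}.$$

**Theorem 4.5.** *Assume (2.1) and $0\le\delta=\delta_n\to0$. Suppose that one of the following holds:*

*(a) $\gamma<\infty$ and $(2k-2)\gamma<6k+3$, which is true for every $k$ under $\mathbf A_1$;*

*(b) $\mathbf A_2$ holds and $\mathbf E|Y_1|^3<\infty$.*

*Then*
$$\lim_{n\to\infty}\upsilon_n^{\frac{2k}{2k+1}}\sup_{S\in W_r^k}\mathcal R_n^*(\widehat S_*,S)=\lim_{n\to\infty}\upsilon_n^{\frac{2k}{2k+1}}\inf_{\widetilde S}\sup_{S\in W_r^k}\mathcal R_n^*(\widetilde S,S)=\mathbf r_k^*.$$

**Theorem 4.6.** *Let $\tau_1\equiv\alpha$ be irrational, $\varsigma_*\le\varsigma^*/2$ and $0\le\delta_n\le1/6$. Put*
$$\mathbf e=\limsup_{n\to\infty}\frac{\ln\big(n\mathcal R_n^*(\widehat S_*,0)\big)}{\ln n}.$$

*(i) There is a law of $Y_1$ satisfying (2.1) such that $\mathbf e\ge\frac13-\frac4{3(\gamma+1)}>0$ whenever $\gamma>3$.*

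*(ii) If $\gamma_e=\infty$ and $Y_1$ is Gaussian, then $\mathbf e\ge1/3$.*

**Remark 4.1.** In case (i) the procedure misses the minimax rate on $W_r^k$ for all large $k$. In case (ii) it does so for all $k\ge2$. Hence, for impulses with irrational period $\alpha$, it is efficient on all Sobolev balls for all impulse laws in (2.1) if and only if the irrationality exponent of $\alpha$ is at most $4$. We do not claim a complete criterion for efficiency. In particular, the range $0<\gamma_e<\infty$ with light-tailed impulses is not decided here.

**Remark 4.2.** The negative statements concern the procedure of [1], which uses $n$ Fourier coefficients. They do not apply to estimators that first filter the jumps out of the path, in the spirit of [16].

## 5. Renewal measure modulo one

Since $\mathbf P(T_k\le n)\le e^n(\mathbf Ee^{-\tau_1})^k$, there is an integer $C_0$ with
$$\mathbf E(N_n-C_0n)_+=\sum_{k>C_0n}\mathbf P(T_k\le n)\le C. \tag{5.1}$$
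Split the circle into $m$ equal arcs $\Gamma$. For $f\in\mathcal T_m$ we have $\|f'\|\le\pi m\|f\|$ and $\sup_\Gamma f^2\le m\int_\Gamma f^2+2\int_\Gamma|ff'|$. Summing, as in [8], gives
$$\sum_\Gamma\sup_\Gamma f^2\le8m\|f\|^2. \tag{5.2}$$
We also use the Fejér kernel $F_H(t)=\sum_{|q|<H}(1-|q|/H)e^{2\pi iqt}$. It is nonnegative, and $F_H(t)\ge4H/\pi^2$ when $\langle t\rangle\le1/(2H)$.

**Lemma 5.1.** *For real $1\le m'\le m$,*
$$\frac{m'}m\,\mathbf a_n(m)\le\mathbf a_n(m')\le3\mathbf a_n(m),\qquad \frac1{3\check\tau}\le\mathbf a_n(m)\le Cm. \tag{5.3}$$
*For an integer $m$, $f\in\mathcal T_m$ and $t\in\mathbb R$,*
$$\mathbf E\sum_{k=0}^{N_n}f^2(t+T_k)\le8n\,\mathbf a_n(m)\|f\|^2. \tag{5.4}$$

**Proof.** Take an arc of length at most $1/m$, and apply the strong Markov property at the first visit of $(T_k)$ to it. Every later visit up to time $n$ corresponds to an increment that is at most $n$ and lies within $1/m$ of $\mathbb Z$. So the mean number of visits is at most $n\mathbf a_n(m)/m$. Together with (5.2), this gives (5.4).

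The set $\{\langle t\rangle\le1/m'\}$ is covered by at most $3m/m'$ such arcs, so $\mathbf a_n(m')\le3\mathbf a_n(m)$. The ratio $\mathbf a_n(m)/m$ is nonincreasing by definition. Finally, $\mathbf a_n(1)=\mathbf E(N_n+1)/n$ lies in $[1/\check\tau,C]$ by Wald's identity and (5.1). ∎

**Proposition 5.2.** *If $g>\max(\gamma,1)$, then $A_n\le C_g(1+n^{1/3-1/g})$. Moreover, $A_n\preceq1$ if and only if $\gamma\le3$.*

**Proof.** Use the identities $1-uv=(1-u)+(1-v)-(1-u)(1-v)$ and $\mathbf E|1-e^{2\pi iq\tau_1}|^2=2\operatorname{Re}\psi(q)$. With the Cauchy–Schwarz inequality they give the standard bound
$$|\psi(q\pm q')|^{1/2}\le|\psi(q)|^{1/2}+|\psi(q')|^{1/2}. \tag{5.5}$$
In particular, if $\psi$ vanishes at some $q\ge1$, it vanishes at all multiples of $q$, and $\gamma=\gamma_e=\infty$.

Let $2\le m\le n$, $H=[m/2]$ and $x=e^{-1/(C_0n)}$. By (5.1),
$$\mathbf a_n(m)\le C+\frac Cn\sum_{k\ge0}x^k\,\mathbf EF_H(T_k)\le C+\frac Cn\sum_{|q|<H}\frac1{|1-x+x\psi(q)|}\le C\sum_{0\le q\le m}\frac1{1+n|\psi(q)|}.$$
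The last step uses $\operatorname{Re}\psi\ge0$.

If $g>\max(\gamma,1)$, then $|\psi(q)|\ge cq^{-g}$ for all $q\ge1$. By (5.5), two distinct integers at which $|\psi|\le u$ differ by at least $(c/4u)^{1/g}$. Hence $[0,m]$ contains at most $1+Cmu^{1/g}$ such integers. Taking $u=2^i/n$, we obtain
$$\mathbf a_n(m)\le C\sum_{i\ge0}2^{-i}\big(1+m(2^i/n)^{1/g}\big)\le C(1+mn^{-1/g}).$$
This proves the first claim, and shows that $A_n\preceq1$ if $\gamma\le3$.

If $\gamma>3$, there are $\zeta>0$ and infinitely many $q$ with $|\psi(q)|\le q^{-3-6\zeta}$. Put $p=[q^\zeta]$, $n=(2pq)^3$ and $f(t)=\sum_{j=1}^p\cos2\pi jqt\in\mathcal T_{2pq}$. For $k\le n/(2\check\tau)$, Markov's inequality gives $\mathbf P(T_k\le n)\ge1/2$. By (5.5),
$$\mathbf E\big(1-f(T_k)/p\big)\le k\max_{j\le p}|\psi(jq)|\le kp^2|\psi(q)|\le Cq^{-\zeta}.$$
So $\mathbf P(T_k\le n,\ f(T_k)\ge p/2)\ge1/4$ for large $q$. Since $\|f\|^2=p/2$, (5.4) yields $A_n\ge cp\ge c'n^{\zeta/(3+3\zeta)}$. ∎

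Put $\widetilde N=\max(N_n,n^{3/4})$ and $\mathcal G=\sigma(T_k,\ k\ge1)$.

**Lemma 5.3.** *Under $\mathbf A_2$ there are integers $H=H_n$ with $H/\ln n\to\infty$ and events $\Omega_n\in\mathcal G$ with $\mathbf P(\Omega_n^c)\preceq n^{-1/2}$ on which*
$$\sum_{k=1}^{N_n}f^2(T_k)\le\frac{64\,m\widetilde N}{H}\|f\|^2\qquad\text{for all }m\ge\ln^2n,\ f\in\mathcal T_m.$$

**Proof.** By $\mathbf A_2$, $\max_{1\le q\le H}\ln^+(1/|\psi(q)|)=o(H)$. Let $H/\ln n$ grow so slowly that this maximum is $o(\ln n)$ and $H\le\ln^2n$.

Put $W_q=\sum_{k=1}^{N_n}e^{2\pi iqT_k}$. The stopped martingale
$$\sum_{k=1}^{N_n+1}\Big(e^{2\pi iqT_k}-(1-\psi(q))e^{2\pi iqT_{k-1}}\Big)$$
has second moment at most $\mathbf E(N_n+1)$ and differs from $\psi(q)W_q$ by at most $2$. Hence $\mathbf E|W_q|^2\preceq n$ uniformly in $1\le q\le H$. By Chebyshev's inequality, the event $\Omega_n=\{\max_{1\le q\le H}|W_q|\le n^{3/4}/H\}$ has the required probability.

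On $\Omega_n$ we have $\sum_{k=1}^{N_n}F_H(T_k-t)\le3\widetilde N$ for all $t$. So every arc of length $1/H$ contains at most $8\widetilde N/H$ epochs. Now apply (5.2). ∎

**Lemma 5.4.** *Under the moment conditions in (4.2), $\mathbf E\big|\sum_{k=1}^{N_n}Y_k^2-n/\check\tau\big|\le Cn^{5/6}$.*

**Proof.** Let $p=6/5$ and $\nu=N_n+1$. By (A.1) and Wald's identity, both $\mathbf E|T_\nu-\check\tau\nu|^p$ and $\mathbf E|\sum_{k=1}^{N_n}(Y_k^2-1)|^p$ are at most $Cn$. Also $\mathbf E|T_\nu-n|^p\le\mathbf E\sum_{k\le\nu}\tau_k^p\le Cn$. The triangle inequality finishes the proof. ∎

## 6. Stochastic calculus for the noise

For a vector $x$ put $I(x)=\sum_jx_j\xi_{j,n}$ and $K_x(s,t)=\sum_jx_j\phi_j(s)\phi_j(t)$. Itô's formula gives
$$\sum_jx_j\xi_{j,n}^2=\bar\sigma\sum_jx_j+D(x)+B(x), \tag{6.1}$$
where
$$D(x)=\frac1n\int_0^n\sum_jx_j(\phi_j^2(t)-1)\,d[\xi]_t,\qquad B(x)=\frac2n\int_0^n\!\int_{(0,t)}K_x(s,t)\,d\xi_s\,d\xi_t .$$
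For the trigonometric basis,
$$\sum_jx_j(\phi_j^2(t)-1)=\sum_{q\ge1}(x_{2q}-x_{2q+1})\cos4\pi qt. \tag{6.2}$$
Thus $|D(x)|\le\bar\sigma$ if $x$ is nonincreasing with values in $[0,1]$, and $|D(x)|\le2\bar\sigma$ if $x$ is the indicator of an interval.

Let $I^z$ and $B^z$ be defined like $I$ and $B$, with $\varrho_2z$ in place of $\xi$. Put $I'=I-I^z$ and $B'=B-B^z$.

**Lemma 6.1.** *For $x\in\mathbb R^m$ these variables are centred, and*
$$\mathbf EI(x)^2\le\varkappa(m)|x|^2,\qquad \mathbf EB(x)^2\le8\sigma\varkappa(m)|x|^2 .$$
*Moreover,*
$$\mathbf EI'(x)^2=\varrho_1^2|x|^2,\qquad\mathbf EB'(x)^2\le8\sigma\varrho_1^2|x|^2,\qquad \mathbf EB^z(x)^2\le64\varrho_2^4\frac{\mathbf EN_n}{n}\mathbf a_n(m)|x|^2 .$$

**Proof.** Given $\mathcal G$, the processes $L$ and $z$ are orthogonal square integrable martingales. The predictable variation of $\xi$ is then the nonrandom function $V_t=\varrho_1^2t+\varrho_2^2N_t$. The claims on $I$ and $I'$ follow from the isometry and (5.4).

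Applying the isometry twice gives
$$\mathbf EB(x)^2=\frac4{n^2}\,\mathbf E\iint_{0<s<t\le n}K_x^2(s,t)\,dV_s\,dV_t .$$
Note that $K_x(s,\cdot)\in\mathcal T_m$ and $\|K_x(s,\cdot)\|^2\le2|x|^2$. The $ds\,dt$ part of the double integral equals $\varrho_1^4n^2|x|^2/2$. By symmetry, the two mixed parts add up to at most $2\varrho_1^2\varrho_2^2nN_n|x|^2$. These three parts correspond to $B'$.

For the remaining part, restart the renewal process at $T_k$ and use (5.4):
$$\mathbf E\sum_{1\le k<l\le N_n}K_x^2(T_k,T_l)\le16\,n\,\mathbf a_n(m)|x|^2\,\mathbf EN_n.$$
This bounds $\mathbf EB^z(x)^2$, and adding the parts bounds $\mathbf EB(x)^2$. ∎

The processes $L$ and $z$ almost surely have no common jumps. A sum of $N$ i.i.d. nonnegative variables with mean $1$ falls below $N/2$ with probability at most $e^{-cN}$. Applying this to $[\check L]_n$, we get
$$\mathbf P(\bar\sigma<\varsigma_*/2\mid\mathcal G)\le e^{-cn},\qquad Q\in\mathcal Q_n. \tag{6.3}$$

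For an integer $m\ge\ln^2n$, call $X$ a *normalized form* if
$$X=\frac1{\sqrt{m\widetilde N}}\sum_{k=1}^{N_n}f(T_k)Y_k\qquad\text{or}\qquad X=\frac1{m\widetilde N}\sum_{1\le k\ne l\le N_n}K_x(T_k,T_l)Y_kY_l,$$
where $f\in\mathcal T_m$ with $\|f\|\le1$ and $x\in[0,1]^m$ are nonrandom.

**Proposition 6.2.** *Assume $\mathbf A_2$ and $\mathbf E|Y_1|^3<\infty$. For each fixed $\zeta>0$, uniformly over normalized forms,*
$$\mathbf E\Big[\frac{\widetilde N}{n}X^2\mathbf 1_{\{|X|>\zeta\}}\Big]\preceq n^{-1/2}.$$

**Proof.** Choose a smooth $\varphi$ with $0\le\varphi(u)\le u^2$, equal to $0$ for $|u|\le\zeta/2$ and to $u^2$ for $|u|\ge\zeta$. Its third derivative is bounded.

Condition on $\mathcal G$, and replace the $Y_k$ one at a time by independent standard Gaussian variables. At step $k$ the form is $X'+X''Y_k$, with $(X',X'')$ independent of $Y_k$. Since $|f|\le\sqrt{2m}$ and $|K_x|\le2m$, (A.1) gives $\mathbf E(|X''|^3\mid\mathcal G)\le C\widetilde N^{-3/2}$. The first two moments of the exchanged variables agree. By Taylor's formula, all the replacements together change $\mathbf E(\varphi(X)\mid\mathcal G)$ by at most $C\widetilde N^{-1/2}$.

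Now let the $Y_k$ be Gaussian. The conditional second and fourth moments of $X$ are bounded by an absolute constant. On $\Omega_n$, a linear form has conditional variance at most $64/H$.

For a quadratic form, the matrix $\big(K_x(T_k,T_l)/(m\widetilde N)\big)$ is positive semidefinite with trace at most $2$. On $\Omega_n$, its operator norm is at most $64/H$ by Lemma 5.3. Its squared Hilbert–Schmidt norm is therefore at most $128/H$. Both norm bounds remain true when the diagonal is deleted.

In either case, the Gaussian tail bound or (A.3), followed by Cauchy–Schwarz, gives $\mathbf E(\varphi(X)\mid\mathcal G)\le Ce^{-cH}$ on $\Omega_n$. So for the original variables
$$\mathbf E(\varphi(X)\mid\mathcal G)\le C\big(\widetilde N^{-1/2}+e^{-cH}+\mathbf 1_{\Omega_n^c}\big).$$
Multiply by $\widetilde N/n$, take expectations, and use (5.1). ∎

## 7. Properties of the regression model (1.1)

Put $\vartheta=\sqrt n\,\theta$, $\bar\lambda=2\lambda-\lambda^2$ and $h_j=\mathbf 1_{\{\sqrt n<j\le n\}}$. Define
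$$\ell(\lambda)=n\|\widehat S_\lambda-S\|^2,\qquad b(\lambda)=|(1-\lambda)\vartheta|^2,\qquad R(\lambda)=b(\lambda)+\bar\sigma|\lambda|^2 .$$
Expanding the squares and using (6.1), we find
$$\ell(\lambda)=R(\lambda)-2I(\lambda(1-\lambda)\vartheta)+E_1(\lambda), \tag{7.1}$$
$$nJ(\lambda)+|\vartheta|^2=R(\lambda)+\delta\bar\sigma|\lambda|^2-2I(\bar\lambda\vartheta)+E_2(\lambda), \tag{7.2}$$
where
$$E_1=B(\lambda^2)+D(\lambda^2),\qquad E_2=-B(\bar\lambda)-D(\bar\lambda)+(\widehat\sigma-\bar\sigma)(2|\lambda|_1+\delta|\lambda|^2).$$
In particular,
$$n\mathcal R_Q(\widehat S_\lambda,S)\le b(\lambda)+\sigma(|\lambda|^2+1). \tag{7.3}$$
Formula (6.1) with $x=h$ gives
$$|\widehat\sigma-\bar\sigma|\le t_n+\frac{3\bar\sigma}{\sqrt n}+\frac{2|I(h\vartheta)|+|B(h)|}{n}.$$
Since $\lambda^2$ and $\bar\lambda$ are nonincreasing with values in $[0,1]$, it follows that $|E_1|+|E_2|\le9\mathcal E$, where
$$\mathcal E(\lambda)=|B(\lambda^2)|+|B(\bar\lambda)|+\frac{|\lambda|_1}n\big(|B(h)|+|I(h\vartheta)|\big)+\bar\sigma\Big(1+\frac M{\sqrt n}\Big)+Mt_n .$$
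Finally, put
$$Z_\epsilon=\max_{\lambda,\mu\in\Lambda}\Big(\mathcal E(\lambda)+|I(\lambda(1-\lambda)\vartheta)|+|I((\bar\lambda-\bar\mu)\vartheta)|-\epsilon R(\lambda)-\epsilon R(\mu)\Big)_+ .$$

**Lemma 7.1.** *For $0<\epsilon<1/6$ and $0\le\delta\le\epsilon$, with an absolute constant $C$,*
$$\ell(\widehat\lambda)\le\frac{1+3\epsilon}{1-3\epsilon}\min_{\lambda\in\Lambda}\ell(\lambda)+CZ_{\epsilon/36}.$$

**Proof.** Let $Z=9Z_{\epsilon/36}$. For all $\lambda,\mu\in\Lambda$,
$$|E_1(\lambda)|+|E_2(\lambda)|+2|I(\lambda(1-\lambda)\vartheta)|\le\tfrac\epsilon2R(\lambda)+Z,$$
$$2|I((\bar\lambda-\bar\mu)\vartheta)|\le\tfrac\epsilon2\big(R(\lambda)+R(\mu)\big)+Z .$$
So (7.1) gives $|\ell-R|\le\epsilon R+Z$ on $\Lambda$. The inequality $J(\widehat\lambda)\le J(\lambda)$ and (7.2) give $(1-\epsilon)R(\widehat\lambda)\le(1+2\epsilon)R(\lambda)+3Z$. Combine these bounds and use
$$\frac{(1+\epsilon)(1+2\epsilon)}{(1-\epsilon)^2}\le\frac{1+3\epsilon}{1-3\epsilon}.\qquad∎$$

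The next lemma describes how the procedure can fail. A narrow cluster of impulses adds coherently at frequencies below $M$, but not at the frequencies used by $\widehat\sigma$.

**Lemma 7.2.** *Take $S=0$, the weights (3.1) and $0\le\delta\le1/6$. For each $C_1$ there is $u_0\ge1$ with the following property. Suppose that on an event $\Omega$*
$$\xi_{j,n}=\chi_j+\xi_j',\qquad \chi_j=\frac up\sum_{i=1}^p\phi_j(s_i),\qquad \mathbf E(\xi_j'^2\mid\Omega)\le C_1\quad(j\le n),$$
*where $p\ge2$ and $u\in[u_0,2u_0]$. Suppose also that the $s_i$ lie in an arc of length $o(1/M)$ and are $d$-separated modulo one, with $npd\to\infty$. Then $\mathbf P(\ell(\widehat\lambda)\ge cM\mid\Omega)\ge1/2$ for large $n$.*

**Proof.** Let $\lambda$ be the weight with $\beta=1$ and the largest $l$. Then $|\lambda|_1\sim M/2$ and $|\lambda|^2\sim M/3$. Uniformly in $j\le M$ we have $\chi_j=u\phi_j(s_1)+o(1)$. So (6.2) gives $\sum_j\bar\lambda_j\chi_j^2=(2/3+o(1))u^2M$. By the large sieve (A.2),
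$$\sum_{j\le n}\chi_j^2\le(n+1+1/d)\,u^2/p\le(1/2+o(1))\,u^2n .$$
With conditional probability at least $1/2$, both $\sum_{j\le M}\xi_j'^2\le4C_1M$ and $\sum_{j\le n}\xi_j'^2\le4C_1n$. On that event, for large $n$ and with $C$ depending only on $C_1$,
$$\sum_j\bar\lambda_j\xi_{j,n}^2\ge M\big(\tfrac23u^2-Cu\big),\qquad \widehat\sigma\le\tfrac12u^2+Cu.$$
Since $2|\lambda|_1+\delta|\lambda|^2\le(19/18+o(1))M$, we get $nJ(\lambda)\le M(-\frac5{36}u^2+C'u)$. This is at most $-M$ if $u_0$ is large. Therefore
$$M\le-nJ(\widehat\lambda)\le2\sum_j\widehat\lambda_j\xi_{j,n}^2\le2\Big(\ell(\widehat\lambda)\sum_{j\le M}\xi_{j,n}^2\Big)^{1/2}\le C''\sqrt{M\ell(\widehat\lambda)}.\qquad∎$$

## 8. Proofs

### 8.1. Proof of Theorem 4.1

By Lemma 7.1 it suffices to show that $\mathbf EZ_\epsilon\le C\Psi/\epsilon$ for $0<\epsilon\le1$. Write $\varkappa=\varkappa(M)$ and use the convention $0/0=0$. Note that $\sigma=\mathbf E\xi_{1,n}^2\le\varkappa$, and that $\varkappa(n)/n\le\varkappa/M$ by (5.3).

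*Linear terms.* We have $(\bar\lambda-\bar\mu)\vartheta=x^\mu-x^\lambda$, where $x^\lambda_j=(1-\lambda_j)^2\vartheta_j\mathbf 1_{\{j\le M\}}$. Both $x=x^\lambda$ and $x=\lambda(1-\lambda)\vartheta$ satisfy $|x|^2\le b(\lambda)$, so
$$|I(x)|\le\frac\epsilon2b(\lambda)+\frac{I(x)^2}{2\epsilon|x|^2}.$$
By Lemma 6.1, the sum of the last terms over these $2\iota$ vectors has mean at most $\iota\varkappa/\epsilon$.

*Quadratic terms.* Since $|\lambda|_1\le\sqrt M|\lambda|$, the three $B$-terms of $\mathcal E(\lambda)$ add up to at most $|\lambda|G$, where
$$G=\max_{\mu\in\Lambda}\frac{|B(\mu^2)|+|B(\bar\mu)|}{|\mu|}+\frac{\sqrt M\,|B(h)|}{n}.$$
Lemma 6.1 gives $\mathbf EG^2\le C\iota\sigma\varkappa$. Moreover,
$$|\lambda|G\le\epsilon s|\lambda|^2+\frac{G^2}{4\epsilon s}\le\epsilon\bar\sigma|\lambda|^2+sM\mathbf 1_{\{\bar\sigma<s\}}+\frac{G^2}{4\epsilon s}.$$

*Other terms.* We have $\mathbf E\bar\sigma=\sigma$ and
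$$\frac Mn\mathbf E|I(h\vartheta)|\le M\sqrt{t_n\varkappa(n)/n}\le\sqrt{Mt_n\varkappa}\le Mt_n+\varkappa .$$

The multiples of $b$ and of $\bar\sigma|\lambda|^2$ above are absorbed by $\epsilon R(\lambda)+\epsilon R(\mu)$. What remains has mean at most $C\Psi/\epsilon$. ∎

### 8.2. Proof of Theorem 4.2 and Corollary 4.3

**Upper bound.** Take $s=\varsigma_*/2$ in Theorem 4.1. Integration by parts gives $|\theta_j|\le C\|\dot S\|/j$ for $j\ge2$, so $t_n\le C\|\dot S\|^2/\sqrt n$. By (3.2), (5.3) and (6.3),
$$\Psi\preceq A_n. \tag{8.1}$$
Taking $\epsilon=\delta$ and the supremum over $Q$ gives $\mathbf U_n(r)\preceq A_n$.

**Lower bound.** Fix $0<\zeta<1/10$. We show that $\mathbf U_n(r)\ge n^{-4\zeta}A_n$ for large $n$. Since $\mathbf U_n(r)\ge1$, we may restrict attention to those $n$ for which $A_n\ge n^{4\zeta}$. Put
$$\Delta=n^{1/6-2\zeta}\sqrt{A_n},\qquad \delta=n^{-1/3}\Delta,\qquad \Delta_*=n^{\zeta/4}\Delta .$$
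Then $\Delta\ge n^{1/6}$. By (5.3), $\delta\to0$ and $\Delta_*\le Cn^{1/3-\zeta}$. Choose $Q\in\mathcal Q_n$ with
$$\check\varrho=1,\qquad \varrho_1^2=\varsigma^*(1-n^{-2\zeta}),\qquad \varrho_2=\sqrt{\check\tau\varsigma^*}\,n^{-\zeta}.$$

*Step 1: a signal for which two groups of weights almost tie.* Let $m=[n^{1/3-\zeta}]$ and
$$f=m^{-1/2}\sum_{q=m+1}^{2m}\phi_{2q},\qquad S=u\,n^{-1/2}f,\qquad u\ge0.$$
Let $\Lambda_1$ consist of the weights with $\beta=1$, and let $\Lambda_2=\Lambda\setminus\Lambda_1$. The weights in $\Lambda_2$ have $M_\lambda\preceq n^{1/5}$, so they vanish on the support of $\vartheta$. Those in $\Lambda_1$ have $|\lambda|^2=n^{1/3+o(1)}$, and $1-\lambda_j\preceq n^{-\zeta}$ on that support.

Put $R_0(\lambda)=b(\lambda)+\varsigma^*|\lambda|^2$ and $\rho_i=\min_{\Lambda_i}R_0$. The difference $\rho_1-\rho_2$ is continuous in $u$. It equals $n^{1/3+o(1)}-(1-o(1))u^2$, uniformly in $u$. We can therefore choose $u$ so that
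$$\rho_1=\rho_2+\Delta_*,\qquad u^2=n^{1/3+o(1)}.$$
Then $\rho_2\preceq n^{1/3}$. Also $\|\dot S\|^2\le(4\pi m)^2u^2/n\to0$, so $S$ is admissible in (4.1).

*Step 2: all terms but one are small.* For this signal $t_n=0$ and $h\vartheta=0$. For this noise $\varkappa(M)\preceq n^{-2\zeta}A_n$. Hence $\mathbf E|I(x)|\preceq\Delta$ whenever $x\in\mathbb R^M$ and $|x|\preceq n^{-\zeta}u$. This covers $\lambda(1-\lambda)\vartheta$ for every $\lambda$, and $(1-\bar\lambda)\vartheta$ for $\lambda\in\Lambda_1$.

The separate bounds for $B'$ and $B^z$ in Lemma 6.1 give $\mathbf EB(x)^2\preceq n^{-4\zeta}A_n|x|^2$ for $x\in\mathbb R^M$. Since $\mathbf a_n(n)\le n^{2/3}A_n$, they also give $\mathbf EB(h)^2\preceq n^{5/3-4\zeta}A_n$. Thus $\mathbf E\mathcal E(\lambda)\preceq\Delta$.

Finally, $M\mathbf E|\bar\sigma-\varsigma^*|\preceq n^{1/6}$ by Lemma 5.4, and $\delta\sigma M\preceq\Delta$. Since $\iota\preceq1$, (7.1) and (7.2) provide a random variable $W\ge0$ with $\mathbf EW\preceq\Delta$ such that, for all $\lambda\in\Lambda$,
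$$|\ell(\lambda)-R_0(\lambda)|\le W,\qquad \big|nJ(\lambda)+|\vartheta|^2-R_0(\lambda)+2I(\vartheta)\mathbf 1_{\Lambda_1}(\lambda)\big|\le W. \tag{8.2}$$

*Step 3: the remaining term is large.* Put $A'=\mathbf a_n(12m)$, so that $A'\ge n^{-\zeta}A_n$ by (5.3). Let $v=n^{-1}\sum_{k=1}^{N_n}f^2(T_k)$. Since $f^2(t)\ge m/2$ for $\langle t\rangle\le1/(12m)$,
$$\mathbf Ev\ge\frac{A'}{24}-\frac m{2n}\ge\frac{A'}{25}.$$
Expand $v^2$, restart at the earlier of the two epochs, and use (5.4). This gives $\mathbf Ev^2\le16A'\,\mathbf Ev$. By the Paley–Zygmund inequality, $\mathbf P(v\ge A'/50)\ge c$.

On this event $\max_kf^2(T_k)/(nv)\le Cm/n\to0$. Lindeberg's central limit theorem then gives, for large $n$,
$$\mathbf P\Big(\sum_{k=1}^{N_n}f(T_k)Y_k\ge\sqrt{nv}\ \Big|\ \mathcal G\Big)\ge\frac1{10}.$$
The Brownian part of $I(\vartheta)$ is independent and symmetric. Also $u\varrho_2\sqrt{A'/50}\ge n^{\zeta/2-o(1)}\Delta\ge\Delta_*$. Therefore $\mathbf P(I(\vartheta)\ge\Delta_*)\ge c_1$ for a constant $c_1>0$.

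*Step 4: conclusion.* If $I(\vartheta)\ge\Delta_*$ and $W<\Delta_*/2$, then (8.2) forces $\widehat\lambda\in\Lambda_1$. Since $\mathbf EW=o(\Delta_*)$, this happens with probability at least $c_1-o(1)$. So
$$n\mathcal R_n^*(\widehat S_*,S)\ge\mathbf ER_0(\widehat\lambda)-\mathbf EW\ge\rho_2+(c_1-o(1))\Delta_* .$$
By Lemma 5.4, $\sigma\le\varsigma^*(1+Cn^{-1/6})$ throughout $\mathcal Q_n$. Together with (7.3) and $\delta\rho_2\preceq\Delta$, this gives
$$\frac{1+3\delta}{1-3\delta}\,n\min_\lambda\mathcal R_n^*(\widehat S_\lambda,S)\le\rho_2+o(\Delta_*).$$
Hence $\mathbf U_n(r)\ge c\,\delta\Delta_*=c\,n^{-15\zeta/4}A_n$, as required.

Corollary 4.3 now follows from Proposition 5.2. ∎

### 8.3. Proof of Proposition 4.4

A bounded renewal density gives $\mathbf a_n(m)\le C$ for $m\le n$. It also gives $\mathbf E\sum_{k=1}^{N_n}f^2(t+T_k)\le Cn\|f\|^2$ for every periodic $f$. So the proof of Lemma 6.1 yields $\mathbf EI(x)^2+\mathbf EB(x)^2\preceq|x|^2$ in the new basis.

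The analysis of $\widehat\sigma$ is unchanged. The only other use of the trigonometric basis was the bound on $D$. It therefore suffices to prove that $\mathbf E|D(x)|\preceq1$ for $x\in[0,1]^M$.

The function $\Phi=\sum_jx_j(\phi_j^2-1)$ has mean zero, and $\sup|\Phi|\preceq M$. Thus
$$nD(x)=\int_0^n\Phi\,d([\xi]-V)+\varrho_2^2\sum_{k=1}^{N_n}\Phi(T_k).$$
Given $\mathcal G$, the first term is a sum of $n+N_n$ independent centred variables whose moments of order $3/2$ are $\preceq M^{3/2}$. By (A.1), its mean absolute value is $\preceq Mn^{2/3}\preceq n$.

Since $\eta$ has a density, some convolution power of $\eta$ modulo one dominates a positive multiple of Lebesgue measure. Put $P\Phi(t)=\mathbf E\Phi(t+\tau_1)$. By Doeblin's contraction argument, $F=\sum_{k\ge0}P^k\Phi$ satisfies $\sup|F|\le C\sup|\Phi|$ and $F-PF=\Phi$. So $\sum_{k=1}^{N_n}\Phi(T_k)$ differs by at most $2\sup|F|$ from the stopped martingale $\sum_{k=1}^{N_n+1}(F(T_k)-PF(T_{k-1}))$. Its mean absolute value is therefore $\preceq M\sqrt n\preceq n$. ∎

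### 8.4. Proof of Theorem 4.5

The lower bound follows from (A.4), because $\mathcal Q_n$ contains the law of $\sqrt{\varsigma^*}\,w$.

For the upper bound we first repeat Pinsker's computation. Take the weight with $\beta=k$ and $l=[r/\varepsilon]\varepsilon$. It satisfies $1-\lambda_j\le(j/\omega)^k\mathbf 1_{\{j\ge j_*\}}$. Hence, uniformly on $W_r^k$,
$$\frac{b(\lambda)}n\le(1+o(1))\frac r{(\pi\omega)^{2k}},\qquad |\lambda|^2\sim\frac{2k^2\omega}{(k+1)(2k+1)}.$$
The elementary renewal theorem gives $\sup_{\mathcal Q_n}\sigma\le(1+o(1))\varsigma^*$. By (7.3),
$$\sup_{S\in W_r^k}\mathcal R_n^*(\widehat S_\lambda,S)\le(1+o(1))\frac{k\,\omega}{(k+1)\upsilon_n}=(1+o(1))\,\mathbf r_k^*\,\upsilon_n^{-2k/(2k+1)}.$$
By Lemma 7.1 it remains to find $a<1/(2k+1)$ such that $\mathbf EZ_\epsilon\preceq n^a$ for each fixed $\epsilon>0$. One then lets $n\to\infty$ and afterwards $\epsilon\to0$.

**Case (a).** Choose $g>\max(\gamma,1)$ with $(2k-2)g<6k+3$. This means that $1/3-1/g<1/(2k+1)$. The required bound follows from Section 8.1, (8.1) and Proposition 5.2.

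**Case (b).** We show that $\mathbf EZ_\epsilon\preceq1$. Split $I=I'+I^z$ and $B=B'+B^z$.

Consider first the terms containing $I'$ or $B'$, together with the last two terms of $\mathcal E$. Treat them as in Section 8.1, using half of $\epsilon R(\lambda)+\epsilon R(\mu)$. By Lemma 6.1, $\varkappa$ can now be replaced by $\sigma$, so their contribution is $\preceq1$.

For the other terms put $\widetilde\sigma=\varrho_2^2\widetilde N/n$. For a pair $\lambda,\mu$, let $m=\max(M_\lambda,M_\mu,\lceil\ln^2n\rceil)$. With a different normalized form $X$ in each bound,
$$|B^z(x)|=\widetilde\sigma m|X|\quad(x=\lambda^2,\ \bar\lambda),\qquad \frac{|\lambda|_1}n|B^z(h)|\le\widetilde\sigma m|X|,$$
$$\frac{|\lambda|_1}n|I^z(h\vartheta)|\le|\lambda|_1\sqrt{t_n\widetilde\sigma}\,|X|\le Mt_n+\widetilde\sigma mX^2 .$$
The two forms involving $h$ are normalized with $n$ in place of $m$. For $x=\lambda(1-\lambda)\vartheta$ and $x=(\bar\lambda-\bar\mu)\vartheta$ we have $|x|^2\le b(\lambda)+b(\mu)$, and
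$$|I^z(x)|=|x|\sqrt{\widetilde\sigma m}\,|X|\le\frac\epsilon4|x|^2+\frac{\widetilde\sigma mX^2}{\epsilon}.$$

Fix $0<\zeta<1$. Let $\Sigma$ be the sum of $X^2\mathbf 1_{\{|X|>\zeta\}}$ over the $O(\iota^2)$ forms that occur. The terms above add up to at most
$$\frac\epsilon2\big(b(\lambda)+b(\mu)\big)+Mt_n+C_\epsilon\,\zeta\,\widetilde\sigma m+C_\epsilon\,\zeta^{-1}M\widetilde\sigma\,\Sigma .$$
By Proposition 6.2, the last term has mean $\preceq Mn^{-1/2}\preceq1$. By (3.2), we can choose $\zeta=\zeta(\epsilon)$ so small that
$$C_\epsilon\zeta\widetilde\sigma m\le\frac\epsilon2\bar\sigma\big(|\lambda|^2+|\mu|^2\big)+C\bar\sigma\ln^2n+CM\widetilde\sigma\mathbf 1_{\{\bar\sigma<\widetilde\sigma/2\}} .$$
The two terms with the factor $\epsilon/2$ are absorbed by the unused half of $\epsilon R(\lambda)+\epsilon R(\mu)$.

Finally, $\mathbf P(\bar\sigma<\widetilde\sigma/2\mid\mathcal G)\le e^{-cn^{3/4}}$ for large $n$. If $N_n\ge n^{3/4}$, this is the lower tail bound for $\sum_{k=1}^{N_n}Y_k^2$. Otherwise $\widetilde\sigma\le\check\tau\varsigma^*n^{-1/4}\le\varsigma_*$, and (6.3) applies. Hence $\mathbf EZ_\epsilon\preceq1$. ∎

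### 8.5. Proof of Theorem 4.6

Take $\check\varrho=1$, $\varrho_1^2=\varsigma^*/2$ and $\varrho_2^2=\alpha\varsigma^*/2$. For $S=0$, dividing the noise by $\varrho_2$ leaves $\widehat\lambda$ unchanged and multiplies the risk by $n^{o(1)}$. So we may compute with $\varrho_2=1$ and $\varrho_1^2=1/\alpha$. Put $N=[n/\alpha]$, and note that $|\psi(q)|\asymp\langle q\alpha\rangle$. Let $u_0$ be given by Lemma 7.2 for $C_1=6/\alpha$.

**(i)** Let $Y_1$ take each of the values $\pm2^i$, $i\ge1$, with probability $3\pi^{-2}4^{-i}i^{-2}$, and the value $0$ otherwise. Then (2.1) holds.

Fix $3<g<\gamma$ and a small $\zeta>0$. Infinitely many $q$ satisfy $d_q:=\langle q\alpha\rangle\le q^{-g}$. For these put $n=\lceil(q/d_q)^{3/4}\rceil$, so that $q\le n^{4/(3g+3)}$.

Consider the pairs of indices $\{k,k+jq\}$ with $1\le k\le N/2$ and $n^{1-\zeta}\le jq\le2n^{1-\zeta}$. There are at least $cn^{2-\zeta}/q$ of them. Modulo one, the two epochs of a pair are at distance $jd_q\asymp n^{-1/3-\zeta}$.

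Choose $i$ with $u=2^{i+1}/\sqrt n\in[u_0,2u_0]$. Then $\mathbf P(Y_1=2^i)\asymp1/(n\ln^2n)$. For each pair, consider the event that, among $Y_1,\dots,Y_N$, exactly the two impulses of this pair equal $2^i$. These events are disjoint, and each has probability at least $c/(n^2\ln^4n)$.

Given such an event, the other impulses are independent, with mean $o(n^{-1/2})$ and second moment at most $2$. Let $\xi_j'$ be their contribution to $\xi_{j,n}$, together with that of $w$. Its conditional second moment is at most $5/\alpha+o(1)$. Lemma 7.2 applies with $p=2$, uniformly over the pairs. It yields
$$\mathbf E\ell(\widehat\lambda)\ge\frac{cMn^{-\zeta}}{q\ln^4n}\ge n^{\frac13-\frac4{3(g+1)}-\zeta-o(1)} .$$
Let $\zeta\downarrow0$ and $g\uparrow\gamma$.

**(ii)** Along a subsequence, $q=o(\ln(1/d_q))$. Put $n=\lceil(q/d_q)^{2/3}\rceil$ and $p=[N/q]$, so that $q=o(\ln n)$. The epochs $q\alpha,2q\alpha,\dots,pq\alpha$ are $d_q$-separated modulo one. They lie in an arc of length $pd_q\asymp n^{-1/2}$.

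The variable $u=n^{-1/2}\sum_{i=1}^pY_{iq}$ is Gaussian with variance $p/n\asymp1/q$. Hence $\Omega=\{u_0\le u\le2u_0\}$ has probability at least $e^{-Cq}=n^{-o(1)}$. Moreover,
$$\mathbf E(\xi_{j,n}\mid u)=\frac up\sum_{i=1}^p\phi_j(iq\alpha).$$
The residual $\xi_{j,n}-\mathbf E(\xi_{j,n}\mid u)$ is independent of $u$, and its variance is at most $\mathbf E\xi_{j,n}^2\le3/\alpha$. Lemma 7.2 gives $\mathbf E\ell(\widehat\lambda)\ge n^{1/3-o(1)}$. ∎

## 9. Appendix

The following classical results are used above.

**Burkholder's inequality.** For martingale differences $d_k$ and $p>1$,
$$\mathbf E\Big|\sum_kd_k\Big|^p\le C_p\,\mathbf E\Big(\sum_kd_k^2\Big)^{p/2}. \tag{A.1}$$
The right side is at most $C_p\sum_k\mathbf E|d_k|^p$ for $p\le2$, and at most $C_p\big(\sum_k(\mathbf E|d_k|^p)^{2/p}\big)^{p/2}$ for $p\ge2$.

**The large sieve** [9]. If $\langle s_j-s_l\rangle\ge d$ for $j\ne l$, and $q$ runs over $N$ consecutive integers, then
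$$\sum_q\Big|\sum_jy_je^{2\pi iqs_j}\Big|^2\le(N+d^{-1})\sum_j|y_j|^2. \tag{A.2}$$

**The Hanson–Wright inequality** [15]. If $G$ is a standard Gaussian vector and $A$ is a symmetric matrix with zero diagonal, then, with an absolute constant $c$,
$$\mathbf P(|G^\top AG|>u)\le2\exp\Big(-c\min\Big(\frac{u^2}{\|A\|_{\rm HS}^2},\frac u{\|A\|_{\rm op}}\Big)\Big). \tag{A.3}$$

**Pinsker's lower bound** ([6]; see also [1, Theorem 4.5] and its proof). If $Q_0$ is the law of $\sqrt{\varsigma^*}\,w$, then
$$\liminf_{n\to\infty}\upsilon_n^{2k/(2k+1)}\inf_{\widetilde S}\sup_{S\in W_r^k}\mathcal R_{Q_0}(\widetilde S,S)\ge\mathbf r_k^*. \tag{A.4}$$

## References

[1] V. S. Barbu, S. Beltaief, S. Pergamenshchikov. Robust adaptive efficient estimation for semi-Markov nonparametric regression models. arXiv:1604.04516.

[2] V. S. Barbu, S. Beltaief, S. Pergamenshchikov. Robust adaptive efficient estimation for a semi-Markov continuous time regression from discrete data. arXiv:1710.10653.

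[3] V. S. Barbu, S. Beltaief, S. Pergamenchtchikov. Adaptive efficient estimation for generalized semi-Markov big data models. HAL preprint hal-03207874.

[4] V. Konev, S. Pergamenchtchikov. Efficient robust nonparametric estimation in a semimartingale regression model. arXiv:1010.3366.

[5] E. Pchelintsev, S. Pergamenshchikov, M. Povzun. Improved estimation via model selection method for semimartingale regressions based on discrete data. arXiv:1909.07232.

[6] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16 (1980).

[7] P. C. Bellec, D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

[8] P. X. Gallagher. The large sieve. *Mathematika* 14 (1967).

[9] H. L. Montgomery, R. C. Vaughan. The large sieve. *Mathematika* 20 (1973).

[10] T. W. Anderson, A. M. Walker. On the asymptotic distribution of the autocorrelations of a sample from a linear stochastic process. *Ann. Math. Statist.* 35 (1964).

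[11] H. Carlsson. Remainder term estimates of the renewal function. *Ann. Probab.* 11 (1983).

[12] J.-B. Boyer. The speed of convergence in the renewal theorem. arXiv:1506.07625.

[13] I. Berkes, B. Borda. Random walks on the circle and Diophantine approximation. arXiv:2204.00274.

[14] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171 (2010).

[15] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18 (2013).

[16] A. Gloter, D. Loukianova, H. Mai. Jump filtering and efficient drift estimation for Lévy-driven SDE's. arXiv:1603.05290.
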